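# Confidence regions and asymptotic distribution of DEA shadow prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data envelopment analysis (DEA) returns shadow prices together with each efficiency score. Marginal rates and returns to scale are computed from these prices, usually without a measure of sampling error. We develop their sampling theory in the deterministic frontier model with $p$ inputs and $q$ outputs. The nearly optimal multipliers, with a tolerance read from one slack of the DEA program, form a finite-sample confidence region for all true shadow prices. This holds for every convex technology, given a known bound on how fast the data thin out near the frontier point. Under density conditions, the width of the region is optimal at each technology and in each direction, up to an explicit factor polynomial in the dimension. For a smooth, curved frontier with positive boundary density, we obtain the limit law of the multipliers at the rate $n^{-1/(p+q+1)}$ and a bandwidth-free pivot. At such frontiers, a rank-based region is asymptotically exact even when the rate of thinning is unknown, provided it is locally the same along the frontier.

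KEYWORDS. Data envelopment analysis, shadow prices, scale elasticity, finite-sample confidence region, local optimality, asymptotic distribution.

## 1 Introduction

Let $\Psi$ be a convex production set, and project a production unit onto its frontier. The distance travelled measures the efficiency of the unit. The hyperplanes supporting $\Psi$ at the projection give its shadow prices. These determine marginal costs, rates of substitution, and whether returns to scale are increasing or decreasing. DEA estimates the score and the prices by one linear program, see Banker, Charnes and Cooper (1984). Banker and Thrall (1992) used the range of the optimal multipliers to deal with their non-uniqueness, but that range does not reflect sampling error.

The statistical theory of DEA has concentrated on the score. Its limit law was found by Gijbels, Mammen, Park and Simar (1999) for one input and one output, and by Kneip, Simar and Wilson (2008) in general. Jeong (2004) reduced this law to one unknown constant $\kappa$, whose estimation requires two bandwidths. Derivatives of the frontier have been estimated by smoothing an envelopment estimator, see Daraio and Simar (2024). Deng, Han and Sen (2023) obtained pivots for the derivative in univariate convex regression. We know of no limit law, finite-sample confidence region or optimality result for the DEA multipliers themselves.

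This paper supplies all three. Theorem 1 gives the finite-sample region, which needs no smoothness and covers the score at the same time. Theorem 2 compares it with every other valid region at each individual technology, the kind of benchmark proposed by Cai, Low and Xia (2013). Theorems 3 and 4 treat smooth frontiers using Jeong's normalization, and neither requires an estimate of $\kappa$.

## 2 DEA Estimator

Put $D=p+q$ and $d=D-1$. Fix $(x_0,y_0)$, and let

$$\theta_0=\inf\{\theta>0\mid(\theta x_0,y_0)\in\Psi\},\qquad \zeta_0=(\theta_0x_0,y_0).$$

ASSUMPTION 1. (a) $\Psi\subset\mathbb R_+^{D}$ is closed, convex and free disposable. The ray $\{(\theta x_0,y_0)\mid\theta>0\}$ meets its interior, and $\theta_0>0$. The observations $\zeta_i=(X_i,Y_i)$, $i=1,\dots,n$, are iid with a law $\mu$ on $\Psi$. (b) $\mu$ has a density $f$.

The normalized input and output prices, and the net cost at these prices, are

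$$\Pi=\{\pi=(v,u)\in\mathbb R_+^p\times\mathbb R_+^q\mid v'x_0=1\},\qquad \ell_\pi(x,y)=v'x-u'(y-y_0).$$

Note that $\ell_\pi(\zeta_0)=\theta_0$ for every $\pi\in\Pi$. The set of true shadow prices is

$$S=\{\pi\in\Pi\mid \ell_\pi\ge\theta_0\text{ on }\Psi\}.$$

Marginal rates are ratios of coordinates of $\pi\in S$, and the scale elasticity is $\theta_0/u'y_0$.

The multiplier form of the input-oriented DEA program is

$$\hat\theta=\sup_{\pi\in\Pi}m(\pi),\qquad m(\pi)=\min_{i\le n}\ell_\pi(\zeta_i).$$

Let $\mathcal E=\{\hat\theta<\infty\}$ be the event that the DEA score exists. On $\mathcal E$ let $\hat\pi$ be a maximizer, and let $s_{(1)}\le\dots\le s_{(n)}$ be the ordered slacks $\ell_{\hat\pi}(\zeta_i)-\hat\theta$. Units with zero slack are called peers. We write $T=\hat\theta-\theta_0\ge0$.

We also use the coordinates of Jeong (2004), with the last one rescaled. Let $w=x'x_0/|x_0|^2$. Let $z\in\mathbb R^d$ consist of the coordinates of $x$ along an orthonormal basis of $x_0^\perp$, followed by $y-y_0$. Then $\Psi=\{w\ge g(z)\}$, where $g$ is convex, finite near $0$, and $g(0)=\theta_0$. Moreover

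$$\ell_\pi=w-b'z,$$

where $b\in\mathbb R^d$ is a one-to-one affine function of $\pi$. We identify $\pi$ with $b$, so that $\Pi$ is a polyhedron in $\mathbb R^d$. By free disposability $S$ is the subdifferential of $g$ at $0$. The transformed observations are $(Z_i,W_i)$, and $\varepsilon_i=W_i-g(Z_i)$.

The maximizer is almost surely unique. To see this, replace $\Pi$ by the polytope $\Pi_K=\Pi\cap[-K,K]^d$, with $K$ an integer. The convex function $z\mapsto\max_{b\in\Pi_K}\{m(b)+b'z\}$ is differentiable almost everywhere, and where it is differentiable the maximizer is unique. Adding $b'z$ amounts to translating all the $Z_i$ by $-z$. By Fubini's theorem, the samples with more than one maximizer form a null set. On $\mathcal E$, the programs over $\Pi$ and $\Pi_K$ have the same solution for all large $K$.

## 3 Main Results

### 3.1 A finite-sample confidence region

A very thin layer of very efficient units cannot be detected, so any finite-sample statement needs a bound on thinning. Put

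$$F_\pi(t)=\mu\{\ell_\pi<\theta_0+t\}.$$

ASSUMPTION 2. For a known $\nu\ge D$ and every $\pi\in\Pi$, $F_\pi(t)/t^\nu$ is nonincreasing in $t>0$.

By a change of variables, Assumption 2 follows from

$$f(\zeta_0+t(\zeta-\zeta_0))\ge t^{\nu-D}f(\zeta)\quad\text{for all }\zeta\text{ and }0<t<1. \tag{1}$$

This is $\nu$-unimodality about $\zeta_0$ in the sense of Olshen and Savage (1970). If $f$ has a convex support containing $\zeta_0$, then (1) holds in each of the following cases.

- $f$ is uniform, with $\nu=D$.
- $f^{1/k}$ is concave on its support, with $\nu=D+k$. This allows $f$ to vanish at the frontier.
- $f$ is log-concave and $f(\zeta_0)>0$, with $\nu=D+\log\{\sup f/f(\zeta_0)\}$.
- $\log f$ is $L$-Lipschitz on a support of diameter $\delta$, with $\nu=D+L\delta$.

In the last two cases the left side of (1) is at least $e^{-(\nu-D)(1-t)}f(\zeta)$, and $e^{t-1}\ge t$.

Assumption 2 also holds if $\varepsilon$ is independent of $Z$ with a nonincreasing density, and $Z$ has a log-concave density $\phi$ with $\phi(0)>0$. Here $\nu=D+\log\{\sup\phi/\phi(0)\}$. Indeed, if $G$ is the distribution function of $\varepsilon$, then

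$$F_\pi(ts)=t^d\int\phi(tz)\,G\big(\theta_0+ts+tb'z-g(tz)\big)\,dz\ge t^\nu F_\pi(s),$$

since $g(tz)\le(1-t)\theta_0+tg(z)$, $G(te)\ge tG(e)$ and $\phi(tz)\ge t^{\nu-D}\phi(z)$.

The basic tool is a distribution-free property of the half-spaces

$$H_j=\{\ell_{\hat\pi}<\hat\theta+s_{(j)}\}.$$

For $j=D$ it is essentially the beta law of Campi and Garatti (2008) for random convex programs. We use their moment argument, and complete the set of active constraints to a fixed size in the spirit of Calafiore (2010).

**Lemma 1** *Let Assumption 1 hold and replace $\Pi$ by $\Pi_K$. Then $(\mu(H_D),\dots,\mu(H_n))$ is distributed as the order statistics $(U_{(D)},\dots,U_{(n)})$ of $n$ independent uniform variables. For $j\ge D$, the $j$ observations with smallest slacks determine $\hat\pi$ and $H_j$. Given these observations, the others are iid with law $\mu(\cdot\mid H_j^c)$.*

*Proof.* Let $I$ be a set of $j\ge D$ indices. Let $\pi_I$ maximize $m_I(\pi)=\min_{i\in I}\ell_\pi(\zeta_i)$, and put

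$$H_I=\{\ell_{\pi_I}<\max_{i\in I}\ell_{\pi_I}(\zeta_i)\}.$$

Almost surely no observation outside $I$ lies on $\partial H_I$, and no hyperplane contains $D+1$ observations.

Suppose that no observation outside $I$ lies in $H_I$. Then $m(\pi_I)=m_I(\pi_I)\ge m_I(\pi)\ge m(\pi)$ for all $\pi$. Hence $\pi_I=\hat\pi$, and the slacks in $I$ are strictly smaller than all the others.

Conversely, suppose that $I$ indexes $j$ smallest slacks. Then $I$ contains every peer, so $m_I=m$ near $\hat\pi$. By concavity $\pi_I=\hat\pi$, and no other observation lies in $H_I$.

Thus exactly one $I$ of size $j$ has no other observation in $H_I$. This proves the assertions about conditioning. For $j=D$ it also gives

$$\binom nD E\{1-\mu(H_I)\}^{n-D}=1\qquad\text{for every }n\ge D,$$

where $I=\{1,\dots,D\}$. These moments determine the law of $\mu(H_I)$, and they are those of the density $Dt^{D-1}$ on $[0,1]$. Therefore $\mu(H_D)$ has density $\binom nD Dt^{D-1}(1-t)^{n-D}$, which is that of $U_{(D)}$.

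Finally, condition on the $D$ selected observations. For the remaining $i$, the values $\mu\{\ell_{\hat\pi}<\ell_{\hat\pi}(\zeta_i)\}$ are iid uniform on $(\mu(H_D),1)$. This gives the joint law. ∎

Fix $0<\alpha<1/4$. Let $r$ be the least integer with

$$\alpha_r:=P\{\mathrm{Bin}(r-1,1/2)<D\}\le\alpha,$$

and let $n\ge r$. Hoeffding's inequality gives $r\le 2+\max\{4D,\,8\log(1/\alpha)\}$. Define

$$\theta_L=\hat\theta-\frac{s_{(r)}}{2^{1/\nu}-1},\qquad \hat S=\{\pi\in\Pi\mid m(\pi)\ge\theta_L\}. \tag{2}$$

Outside $\mathcal E$ put $\theta_L=-\infty$ and $\hat S=\Pi$. The bound $\theta_L$ is a multivariate relative of the endpoint bound of Robson and Whitlock (1964).

**Theorem 1** *(a) Under Assumptions 1 and 2, for every $n\ge r$,*

$$P\{\theta_L\le\theta_0\le\hat\theta\ \text{ and }\ S\subset\hat S\}\ge1-\alpha_r .$$

*(b) For every $p$ and $q$ there is a model satisfying these assumptions with $\nu=D$ in which $P\{S\subset\hat S\}\to1-\alpha_r$.*

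*Proof.* (a) Every $\pi\in S$ has $m(\pi)\ge\theta_0$, so it suffices to bound $P\{\theta_L>\theta_0\}$. On this event $T/(T+s_{(r)})>2^{-1/\nu}$. Assumption 2 then gives

$$\frac{\mu(H_D)}{\mu(H_r)}\ge\frac{F_{\hat\pi}(T)}{F_{\hat\pi}(T+s_{(r)})}\ge\Big(\frac{T}{T+s_{(r)}}\Big)^\nu>\frac12 .$$

For $\Pi_K$, Lemma 1 shows that the left side is $\mathrm{Beta}(D,r-D)$. It exceeds $1/2$ with probability $\alpha_r$. Let $K\to\infty$ and apply Fatou's lemma.

(b) Take a closed ball $S$ in the interior of $\Pi$, with centre $b_0$ and radius $\delta$. Let $\Psi=\{\zeta\ge0\mid\ell_\pi(\zeta)\ge\theta_0\text{ for all }\pi\in S\}$. Let $\mu$ be uniform on the cone

$$\{\delta|z|\le w-\theta_0-b_0'z\le h\},$$

with $h$ small enough for the cone to lie in $\Psi$. Then (1) holds with $\nu=D$, and $P(\mathcal E)\to1$. We use three facts.

- If $|b-b_0|<\delta$, then $F_b(t)$ is proportional to $t^D$ for $t\le h(1-|b-b_0|/\delta)$.
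- $F_b(t)\ge F_{b_0}(t)/2$ for every $b$, by symmetry.
- $F_b(t)/t^D\to\infty$ if $t\to0$ and $\liminf|b-b_0|\ge\delta$, because the limiting cap of the infinite cone has infinite volume.

By Lemma 1, $F_{\hat\pi}(T+s_{(r)})=O_P(1/n)$, so $T+s_{(r)}\to0$ in probability. Also $T\ge m(b_0)-\theta_0$, so $1/(nT^D)=O_P(1)$. Hence $F_{\hat\pi}(T)/T^D=O_P(1)$. With probability arbitrarily close to one, $\hat\pi$ therefore stays in a compact subset of the interior of $S$.

A unique interior maximizer has $D$ peers. So, with probability tending to one, the first two inequalities in the display in (a) are equalities. In particular $s_{(r)}/T$ has a continuous limit law, and $P\{\theta_L\le\theta_0\}\to1-\alpha_r$.

Finally, $S\subset\hat S$ if and only if $\theta_L-\theta_0\le\min_i\varepsilon_i$. Since $\min_i\varepsilon_i=O_P(1/n)=o_P(T)$, this event has the same limiting probability. ∎

On the event in (a), the polyhedron $\{(\theta,\pi)\mid\pi\in\Pi,\ \theta_L\le\theta\le m(\pi)\}$ contains $\{\theta_0\}\times S$. Simultaneous intervals for all marginal rates and for the scale elasticity follow by linear-fractional programming over it.

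### 3.2 Optimality at each technology

For a set $A$ of prices and a direction $a\ne0$, write $|A|_a=\sup_{b,b^*\in A}a'(b-b^*)$. Define

$$S(\eta)=\{\pi\in\Pi\mid F_\pi(0)\le\eta\},\qquad \omega_a(\eta)=|S(\eta)|_a .$$

Thus $S(\eta)$ consists of the prices at which at most a fraction $\eta$ of the population is more profitable than $\zeta_0$. The next theorem shows that these sets, with $\eta$ of order $1/n$, determine how well shadow prices can be learned.

**Theorem 2** *Let Assumption 1 hold.*

*(a) Suppose that (1) holds. Let $C_n$ be any region that covers each shadow price with probability at least $1-\alpha$ in every model satisfying Assumption 1 and (1). Then, for every $a$,*

$$P\{|C_n|_a\ge\omega_a(\alpha/n)\}\ge1-4\alpha .$$

*(b) With no further assumption, for every $a$ and $\eta>0$,*

$$P\{\mathcal E,\ \hat\pi\notin S(\eta)\}\le\frac{D}{n\eta},\qquad P\{\mathcal E,\ |\hat S|_a>2\nu\,\omega_a(\eta)\}\le\frac{r+2d}{n\eta}.$$

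*Proof.* (a) Let $\pi\in S(\alpha/n)$. Put $\Psi_\pi=\Psi\cap\{\ell_\pi\ge\theta_0\}$ and $\mu_\pi=\mu(\cdot\mid\Psi_\pi)$. This model satisfies Assumption 1, has the same $\zeta_0$, and has $\pi$ as a shadow price. It satisfies (1) because the cutting hyperplane passes through $\zeta_0$. Hence, under $\mu$,

$$P\{\pi\in C_n\}\ge\mu(\Psi_\pi)^n(1-\alpha)\ge1-2\alpha .$$

Any two points of $S(\alpha/n)$ are thus covered together with probability at least $1-4\alpha$. Let their separation in the direction $a$ increase to $\omega_a(\alpha/n)$.

(b) We work with $\Pi_K$. Fatou's lemma then gives the result for $\Pi$, since $\hat S\cap\Pi_K$ increases to $\hat S$. The first bound follows from $F_{\hat\pi}(0)\le\mu(H_D)$, Lemma 1 and Markov's inequality.

For the second, let $\pi^+$ and $\pi^-$ maximize and minimize $a'b$ over $\hat S$, with ties broken lexicographically. Put

$$M=\mu\big(H_r\cup\{\ell_{\pi^+}<\theta_L\}\cup\{\ell_{\pi^-}<\theta_L\}\big).$$

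Let $\rho=2^{-1/\nu}$ and $\tilde\pi^\pm=\rho\hat\pi+(1-\rho)\pi^\pm$. By (2),

$$\rho(\hat\theta+s_{(r)})+(1-\rho)\theta_L=\hat\theta\ge\theta_0 .$$

A point with $\ell_{\tilde\pi^\pm}<\theta_0$ must therefore lie in $H_r$ or in $\{\ell_{\pi^\pm}<\theta_L\}$. So $\tilde\pi^\pm\in S(M)$, and

$$|\hat S|_a\le\omega_a(M)/(1-\rho)\le2\nu\,\omega_a(M).$$

It remains to bound $EM$. We use the exchangeability argument of Calafiore and Campi (2005). Condition on the $r$ observations with smallest slacks. By Lemma 1, $\hat S$ is then the intersection of a fixed polytope in $\mathbb R^d$ with $n-r$ iid half-spaces, all containing $\hat\pi$. Add one more independent half-space of the same kind.

Some $d$ of these $n-r+1$ half-spaces, or fewer, already determine the lexicographic optimizer. This follows from Helly's theorem, applied to the half-spaces and to the convex set of strictly better points of the fixed polytope. Hence at most $d$ of the half-spaces change the optimizer when removed. By exchangeability, the added one excludes $\pi^+$ with probability at most $d/(n-r+1)$. The same holds for $\pi^-$. Since $E\mu(H_r)=r/(n+1)$,

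$$EM\le E\mu(H_r)+\frac{2d}{n-r+1}E\{1-\mu(H_r)\}=\frac{r+2d}{n+1}. \tag{3}$$

Markov's inequality completes the proof. ∎

The two parts of Theorem 2 involve $\omega_a$ at different multiples of $1/n$. They can be compared directly when the density is bounded above and below near the frontier.

**Corollary 1** *Let Assumption 1 hold. Suppose that $Z$ takes its values in a bounded open convex set $\Omega\ni0$ on which $g$ is finite. Suppose that $0<f_*\le f\le\Lambda f_*$ on a strip $\{z\in\Omega,\ 0\le w-g(z)\le e_0\}$. Then, for every $a$ and $0<\delta<1$,*

$$\liminf_{n\to\infty}P\Big\{|\hat S|_a\le\frac{2\Lambda\nu(r+2d)}{\alpha\delta}\;\omega_a(\alpha/n)\Big\}\ge1-\delta .$$

*Proof.* The height $\theta_0+b'z-g(z)$ of the cap $\{\ell_\pi<\theta_0\}$ is concave in $z$ and vanishes at $0$. If it exceeds $e_0$ at some $z\in\Omega$, it exceeds $e_0/2$ at $z/2$. The cap then contains half of a ball of fixed radius inside the strip. So for small $\eta$, the caps of all $\pi\in S(\eta)$ have height at most $e_0$ over $\Omega$.

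Fix $b_0\in S$ and $0<t<1$. Replacing $b$ by $b_0+t(b-b_0)$ multiplies the positive part of the height by at most $t$. It therefore multiplies the mass of such a cap by at most $\Lambda t$. Hence $\omega_a(\Lambda t\eta)\ge t\,\omega_a(\eta)$.

Apply this and Theorem 2(b) with $\eta=(r+2d)/(n\delta)$ and $\Lambda t\eta=\alpha/n$, noting that $P(\mathcal E)\to1$. ∎

For fixed $\alpha$ and $\delta$ the factor is of order $\Lambda\nu D$, whatever the shape of the frontier. Under (1) and the conditions of Corollary 1, the single region (2) is therefore rate-optimal at curved points, on flat facets and at kinks.

### 3.3 Limit distribution

We now impose local versions of the conditions used for the score in Jeong (2004).

ASSUMPTION 3. $g$ is twice continuously differentiable near $0$, and $g_2=\frac12\nabla^2g(0)$ is positive definite.

ASSUMPTION 4. The density of $(Z,W)$, restricted to $\Psi$, is continuous at $(0,\theta_0)$ with value $f_0>0$.

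Then $S=\{b_0\}$ with $b_0=\nabla g(0)$. This point is interior to $\Pi$, because $\nabla g$ is an open map near $0$ with values in $\Pi$. Put

$$\beta=\frac1{D+1},\qquad\kappa=\Big(\frac{\det g_2}{f_0^2}\Big)^\beta,\qquad\gamma=\int_{\mathbb R^d}(1-|z|^2)_+\,dz .$$

The limit law is built from three independent ingredients.

- $\Gamma_1<\Gamma_2<\cdots$ are the partial sums of iid standard exponential variables.
- $(\xi_1,\dots,\xi_D)$ is uniform on the unit simplex.
- $V_1,\dots,V_D$ lie in the unit ball of $\mathbb R^d$. Their joint density is proportional to $\Delta^2$, where $\Delta$ is the volume of their convex hull.

Set $R=(\Gamma_D/\gamma)^\beta$, $B=\Gamma_D/\Gamma_r$ and $V=\sum_i\xi_iV_i$. Let $\Sigma$ be the matrix of sums of squares and products of the $V_i$ about their unweighted mean. Let $\hat\Sigma$ be the same matrix for the $Z_i$ of the peers. Let $e_1$ be the first coordinate vector.

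**Theorem 3** *Under Assumptions 1, 3 and 4, jointly in distribution,*

$$n^{\beta}(\hat b-b_0)\to-2\sqrt\kappa\,R\,g_2^{1/2}V,\qquad n^{2\beta}T\to\kappa R^2(1-|V|^2),\qquad n^{2\beta}s_{(r)}\to\kappa R^2(B^{-2\beta}-1).$$

*The first limit is elliptically symmetric with mean zero and covariance matrix*

$$\frac{8\kappa\,\Gamma(D+2\beta)}{D(D+3)\,\gamma^{2\beta}\,\Gamma(D)}\;g_2 .$$

*For every $a\ne0$,*

$$\frac{a'(\hat b-b_0)}{s_{(r)}\,(a'\hat\Sigma^{-1}a)^{1/2}}\ \to\ \frac{-2\,e_1'V}{(B^{-2\beta}-1)\,(e_1'\Sigma^{-1}e_1)^{1/2}}. \tag{4}$$

*This last law is continuous and symmetric, and depends only on $D$ and $r$.*

*Proof.* Rescale the data by

$$\tilde z=n^\beta\kappa^{-1/2}g_2^{1/2}z,\qquad \tilde w=n^{2\beta}\kappa^{-1}(w-\theta_0-b_0'z).$$

The frontier converges locally uniformly to $\tilde w=|\tilde z|^2$, and $n$ times the density above it converges to $1$. By convexity, hyperplanes with bounded coefficients cut off uniformly bounded caps. Hence

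$$n\,\mu\{\tilde w<\tau+2c'\tilde z\}\to\gamma\,(\tau+|c|^2)_+^{(D+1)/2} \tag{5}$$

uniformly for bounded $(\tau,c)$. The left side tends to infinity if $\tau$ stays bounded and $|c|\to\infty$.

Consider $D$ points above the paraboloid whose $\tilde z$-coordinates have the origin in the interior of their convex hull. Write their hyperplane as $\tilde w=2c'\tilde z-|c|^2+R^2$. For large $n$ its slope belongs to $\Pi$. The points are then the peers exactly when no other observation lies below this hyperplane. By (5), the density of the randomly labelled peers at this configuration converges to $\exp(-\gamma R^{D+1})/D!$.

This limit integrates to one. Indeed, consider the same program for a unit Poisson process above the paraboloid. Finitely many of its points surround the origin, and they confine the feasible hyperplanes with nonnegative intercept to a bounded set. Only finitely many constraints then matter. So there is almost surely a unique solution, with $D$ peers surrounding the origin. By Mecke's formula their density is the stated limit. Scheffé's lemma now gives convergence of the rescaled peers in total variation.

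We make three changes of variables.

1. Pass from the heights $\tilde w_i$ to $(c,R)$. The Jacobian is proportional to $R$ times the volume of the hull of the $\tilde z_i$.
2. Put $\tilde z_i=c+RV_i$. The Jacobian is $R^{dD}$, and the volume in step 1 becomes $R^d\Delta$. The points lie above the paraboloid exactly when all $|V_i|\le1$.
3. Express that the origin lies in the hull by writing $c=-R\sum_i\xi_iV_i$. The Jacobian is proportional to $R^d\Delta$.

The resulting density is proportional to

$$R^{D(D+1)-1}\exp(-\gamma R^{D+1})\,\Delta^2 .$$

This gives the stated laws of $R$, $(\xi_i)$ and $(V_i)$, and their independence. The rescaled slope is $2c=-2RV$, and the intercept is $R^2(1-|V|^2)$. The first two limits follow.

Given the peers, the other observations are iid outside $H_D$. Hence $n\{\mu(H_r)-\mu(H_D)\}$ converges to an independent $\mathrm{Gamma}(r-D)$ variable. The third limit follows from (5).

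Moreover $n^{2\beta}\hat\Sigma\to\kappa R^2g_2^{-1/2}\Sigma g_2^{-1/2}$, jointly with these limits. In the ratio (4), $n$, $\kappa$ and $R$ cancel. Orthogonal invariance of $(V_i)$ allows us to replace $g_2^{1/2}a$ by $e_1$, and it gives the symmetry. The law is continuous because $B$ is continuous and independent of $(V,\Sigma)$, and $e_1'V\ne0$ almost surely.

It remains to compute the covariance. The functions $1$ and $\sqrt{d+2}\,z_j$, $j\le d$, are orthonormal for the uniform law on the ball. Thus $\{V_i\}$ is a determinantal process with kernel $1+(d+2)z'z^*$. Its one-point and two-point densities give

$$E\sum_i|V_i|^2=\frac d{d+2}+\frac{d(d+2)}{d+4},\qquad E\sum_{i\ne j}V_i'V_j=-\frac{2d}{d+2}.$$

Since $E\xi_i\xi_j=(1+\delta_{ij})/\{D(D+1)\}$, we obtain

$$E|V|^2=\frac{2d}{D(D+3)}. \tag{6}$$

Finally, $EVV'=d^{-1}E|V|^2\,I$ and $ER^2=\gamma^{-2\beta}\Gamma(D+2\beta)/\Gamma(D)$. ∎

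The law of the peer simplex up to translation is that of a volume-weighted cell in the tessellations studied by Gusakova, Kabluchko and Thäle (2022), and the first two changes of variables are standard there.

Unlike the score, the multipliers need no first-order bias correction. Let $\psi(\theta,b)$ be continuously differentiable near $(\theta_0,b_0)$, with nonzero gradient in $b$. Examples are a marginal rate and the scale elasticity. Let $\hat a$ be this gradient at $(\hat\theta,\hat b)$, and let $t_\alpha$ be the $1-\alpha/2$ quantile of the limit in (4). Since $T=o_P(n^{-\beta})$, the delta method shows that

$$\psi(\hat\theta,\hat b)\pm t_\alpha\,s_{(r)}\,(\hat a'\hat\Sigma^{-1}\hat a)^{1/2}$$

has limiting coverage exactly $1-\alpha$.

Theorem 3 also shows that, at smooth frontiers, the region (2) is much closer to the bound of Theorem 2(a) than Corollary 1 guarantees.

**Corollary 2** *Let Assumptions 1, 3 and 4 hold, and take $\nu=D$ in (2). Then $\liminf_nP\{b_0\in\hat S\}\ge1-\alpha_r$, whether or not Assumption 2 holds. For each $\delta>0$ there is a $D_0$, depending only on $\alpha$ and $\delta$, such that for $D\ge D_0$ and every $a$,*

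$$\liminf_{n\to\infty}P\{|\hat S|_a\le(\sqrt2+\delta)\,\omega_a(\alpha/n)\}\ge1-\delta .$$

*Proof.* The limit of $T/(T+s_{(r)})$ is at most $B^{2\beta}\le B^{1/D}$. This gives the coverage statement.

With probability tending to one the $Z_i$ surround the origin, so that $\hat S$ is bounded. By Fatou's lemma, (3) bounds the expectation of $M$ on this event. Let $2c^\pm$ be the rescaled slopes of $\pi^\pm$, and let $\tau_L$ be the rescaled value of $\theta_L$. By (5),

$$\gamma^{2\beta}|c^\pm|^2\le(nM)^{2\beta}-\gamma^{2\beta}\tau_L+o_P(1).$$

Also by (5), the rescaled set $S(\alpha/n)$ converges to the ball $\gamma^{2\beta}|c|^2\le\alpha^{2\beta}$. By Theorem 3,

$$-\gamma^{2\beta}\tau_L\to\Gamma_D^{2\beta}\Big\{\frac{B^{-2\beta}-1}{2^{1/D}-1}-1+|V|^2\Big\}.$$

Now let $D\to\infty$. Then $r/D\to2$. In probability, $B\to1/2$ and $\Gamma_D^{2\beta}\to1$, and $|V|\to0$ by (6). The last display therefore tends to $1$. By (3), outside an event of limiting probability at most $\delta/2$,

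$$(nM)^{2\beta}\le\{2(r+2d)/\delta\}^{2\beta},$$

and the right side tends to $1$. Since $\alpha^{2\beta}\to1$, the bound on the squared ratio of widths tends to $2$. ∎

### 3.4 Unknown thinning at the frontier

At a smooth frontier, inference on the prices is possible without knowing $\nu$ and without a positive boundary density.

ASSUMPTION 5. Near $(0,0)$, the law of $(Z,\varepsilon)$ is $\phi(z,e)\,dz\,G(de)$. The function $\phi$ is continuous and positive at $(0,0)$. The finite measure $G$ on $[0,\infty)$ satisfies $G(t):=G[0,t]>0$ for all $t>0$.

Both $\phi$ and $G$ are unknown. The measure $G$ may have atoms, and $G(t)$ may vanish arbitrarily fast as $t\to0$.

Fix $k\ge D$. For each $\pi$, select the $k$ most profitable units, that is, those with smallest $\ell_\pi$, breaking ties by index. Let $\hat S_k$ be the set of $\pi\in\Pi$ for which the convex hull of the selected $Z_i$ contains the origin.

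**Theorem 4** *Under Assumptions 1(a), 3 and 5,*

$$P\{b_0\in\hat S_k\}\to P\{\mathrm{Bin}(k-1,1/2)\ge d\},\qquad \sup_{b\in\hat S_k}|b-b_0|=O_P(t_n^{1/2}),$$

*where $t_n=\inf\{t\mid nt^{d/2}G(t)\ge1\}\to0$.*

*Proof.* Put $h(z)=g(z)-\theta_0-b_0'z$. At the price $b_0$, the units are ranked by $h(Z_i)+\varepsilon_i$. The $k$ smallest of these values tend to zero in probability. By convexity and Assumption 3, so do the corresponding $Z_i$.

Condition on all the pairs $(h(Z_i),\varepsilon_i)$. This fixes the selected units and leaves the directions $Z_i/|Z_i|$ independent. Given small values $h(Z)=t$ and $\varepsilon=e$, the direction $\sigma$ has density proportional to

$$\frac{\phi(\varrho\sigma,e)\,\varrho^{d-1}}{\sigma'\nabla h(\varrho\sigma)},\qquad\text{where }h(\varrho\sigma)=t .$$

As $(t,e)\to0$, the normalized density converges uniformly to a multiple of $(\sigma'g_2\sigma)^{-d/2}$, which is symmetric. The event $b_0\in\hat S_k$ depends only on the $k$ selected directions. By Wendel (1962), the convex hull of $k$ iid symmetric directions in general position misses the origin with probability $2^{1-k}\sum_{j<d}\binom{k-1}j$. This proves the first claim.

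If $b\in\hat S_k$, some convex combination of the selected units has $z=0$, and hence has $\ell_b=w\ge\theta_0$. So fewer than $k$ observations satisfy $\ell_b<\theta_0$.

Let $A_1,\dots,A_{2d}$ be the balls of radius $1/(2\sqrt d)$ around the coordinate vectors and their negatives. For each $b$, one of them has $(b-b_0)'z\ge|b-b_0|/(2\sqrt d)$ throughout. For small $t$, on the corresponding set $\{Z\in\sqrt tA_j,\ \varepsilon\le t\}$,

$$\ell_b-\theta_0\le Ct-\sqrt t\,|b-b_0|/(2\sqrt d).$$

Take $t=Lt_n$ with $L>1$. For large $n$, the expected number of observations in each of these $2d$ sets is at least a constant times $L^{d/2}$. For large $L$, each of them therefore contains $k$ observations with probability close to one. On that event, every $b\in\hat S_k$ satisfies $|b-b_0|\le2C\sqrt{dLt_n}$. ∎

Under Assumption 4, $G(t)=t$ near zero, and Theorem 4 recovers the rate $n^{-1/(p+q+1)}$.

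## 4 Numerical Values

Table 4.1 gives the constants for the nominal level 95%. They are computed directly from the formulas above; we have not run a Monte Carlo study.

TABLE 4.1 *Constants for Theorem 1 (with $\nu=p+q$) and Theorem 4*

| $p+q$ | $r$ | $1/(2^{1/\nu}-1)$ | $1-\alpha_r$ | $k$ |
|---|---|---|---|---|
| 2 | 9 | 2.414 | 96.5% | 6 |
| 3 | 12 | 3.847 | 96.7% | 9 |
| 4 | 14 | 5.285 | 95.4% | 12 |
| 5 | 17 | 6.725 | 96.2% | 14 |
| 6 | 19 | 8.166 | 95.2% | 17 |

With two inputs and two outputs, the analyst solves the DEA program once and multiplies the fourteenth smallest slack by $5.29$. The region consists of all multipliers whose objective value is within this amount of the optimum. If Assumptions 1 and 2 hold with $\nu=4$, it contains every true shadow price with probability at least 95%, for every $n\ge14$.

Two questions remain open. We do not know the smallest possible dependence on the dimension in Corollary 1. Our results also do not cover observations that noise has moved outside $\Psi$.
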